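# A square root law for the size of neural network activity equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rate equations for a stochastic network of $N$ neurons can be improved by adding equations for correlations. When the weights are of order $1/N$, keeping cumulants up to order $p$ takes about $N^p$ equations and gives the mean activity with error $O(N^{-p})$. We ask how many equations this accuracy requires. We consider the Markov model of Buice, Cowan and Chow with a bounded analytic activation rate, started from rest and driven for a fixed time by arbitrary continuous inputs in a fixed range. We construct closed systems of $N^{k+\epsilon}$ equations with error $N^{-k(k+1)/2+\epsilon}$. We then prove a lower bound for all closed systems of differential equations, whatever their variables. It holds for gains such as the logistic function, in fully connected networks which obey Dale's law and whose weight matrix has a polynomially bounded inverse. For these networks, which include the all-to-all network without self-connections, the least number of equations giving error $N^{-p}$ is $N^{\sqrt{2p}+O(1)}$. If the inputs have $r$ bounded derivatives, $2p$ becomes $2p/(r+1)$. The bounds count dynamical variables, not the cost of computing the activity from them.

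## 1 Introduction

A description of a large neural network must balance accuracy against size. The master equation is exact, but has one variable for each configuration. The rate equations of Wilson and Cowan (1972) have one variable for each neuron, but ignore correlations. Buice, Cowan and Chow (2010) proposed a sequence of descriptions between these extremes. Their generalized activity equations couple the $N$ mean activities to the two-point cumulants, and each further level of their hierarchy multiplies the number of equations by about $N$. In a densely connected network each level also gains one power of $1/N$ in accuracy. Our goal is to find the best possible rate of exchange.

It turns out that the hierarchy keeps far more variables than it needs. Informally, the reason is that the network has only $N$ input lines. To set $N^k$ cumulants independently in a bounded time, the inputs can be run like an odometer whose $j$th wheel moves $N^j$ times. Each move of that wheel then has an effect of size $N^{-j}$, and the imprint left on a cumulant is the product of these effects, about $N^{-k^2/2}$. We show that this product is the true limit on the accuracy of $N^k$ equations, up to a term in the exponent which is linear in $k$.

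Equations for correlations in Markov models of neural activity appear in Ginzburg and Sompolinsky (1994), Buice and Cowan (2007), El Boustani and Destexhe (2009) and Bressloff (2009). Their dynamics are studied in Touboul and Ermentrout (2011), and a different second order closure is proposed in Painchaud et al. (2022). For a fixed number of populations, the accuracy of moment closures and size expansions is analyzed in Grima (2012) and Gast et al. (2019). The closest rigorous work is that of Allmeier and Gast (2022), who obtain error $O(N^{-2})$ with $O(N^2)$ equations for $N$ heterogeneous finite-state units. They note that the next order of their expansion would take $O(N^4)$ equations. In our model $N^{2+\epsilon}$ equations already give error $N^{-3+\epsilon}$. We know of no earlier lower bound covering all closures of such a network.

Several of our tools come from elsewhere. The description of a driven system by iterated integrals of its input is due to Chen (1957) and Fliess (1981). Ferrucci et al. (2026) study the storage needed when iterated integrals of one depth are kept on a partition of time; we use a different partition for each depth. The generation of commutators by back-and-forth motions goes back to Chow (1939). The use of the Borsuk–Ulam theorem to bound nonlinear approximations is due to DeVore et al. (1989).

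In section 2 we define the model and state the results. Section 3 gives the hierarchy with error bounds uniform in $N$. Section 4 constructs the smaller systems, and section 5 proves the lower bound. All-to-all and random networks are treated in section 6. Two technical estimates are proved in the appendices.

## 2 Activity equations and their size

The configuration of the network is $n=(n_1,\dots,n_N)\in\mathbb N^N$, with $n(0)=0$. Writing $s_i=\sum_jw_{ij}n_j$, the transitions are
$$
n_i\to n_i+1\ \text{ at rate } f(s_i+I_i(t)),\qquad n_i\to n_i-1\ \text{ at rate }\alpha n_i. \tag{1}
$$
The mean activity is $a_i(t)=\mathbb E\,n_i(t)$. This is the master equation of Buice et al. (2010) with $F_i=f(s_i+I_i)$. As in Bressloff (2009), $f$ is the transition rate itself rather than its normal ordered form.

We fix $\alpha>0$, a time $T>0$, bounds $I_-<I_+$ and an integer $r\ge0$. An input is *admissible* if each $I_i:[0,T]\to[I_-,I_+]$ is $C^r$ and its derivatives of orders $1,\dots,r$ are bounded by $1$. For $r=0$ we require only continuity. The upper bound needs the first of the following assumptions, and the lower bound needs both.

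**(A)** The weights satisfy $|w_{ij}|\le w_+/N$. The function $f$ extends to a bounded holomorphic function on a strip about the real axis. Also $f((wx)_i+I)\ge0$ for all $x\in[0,\infty)^N$ and $I\in[I_-,I_+]$.

**(B)** For $i\ne j$ we have $|w_{ij}|\ge w_-/N>0$, and the sign of $w_{ij}$ depends only on $j$ (Dale's law). The matrix $w$ is invertible, with $\max_i\sum_j|(w^{-1})_{ij}|=O(N^b)$ for some $b\ge0$. The function $f$ solves no nontrivial homogeneous linear differential equation with constant coefficients.

The logistic function and $\tanh$ meet the last condition because they have complex poles. Throughout, constants may depend on the fixed data and on the orders of approximation, but not on $N$, the neuron, the time or the input.

A *closure with $d$ equations* is a system
$$
\dot Z=G(Z,I(t),t),\qquad Z(0)=Z_0\in\mathbb R^d,\qquad \hat a(t)=H(Z(t),t). \tag{2}
$$
On each of finitely many time intervals, $G$ is to be continuous and locally Lipschitz in $Z$. Solutions must exist on $[0,T]$ for all admissible inputs. The readout $H$ is arbitrary, and $G$, $H$ and $Z_0$ may depend on the network in any way. The *error* of the closure is the supremum of $|\hat a_i(t)-a_i(t)|$ over neurons, times and admissible inputs.

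Both bounds involve the exponent
$$
\gamma_k=\tfrac12(r+1)(k-1)(k+2).
$$

**Theorem 1.** *Assume (A), and fix $k\ge2$ and $\epsilon>0$. For large $N$ there is a closure with at most $N^{k+\epsilon}$ equations and error at most $N^{-\gamma_k-1+\epsilon}$.*

For $r=0$ we have $\gamma_k+1=k(k+1)/2$. The orders $2,3,4,\dots$ of the hierarchy are thus replaced by $3,6,10,\dots$

**Theorem 2.** *Assume (A) and (B), and fix $k\ge2$. There is $c>0$ such that, for large $N$, every closure with at most $cN^k$ equations has error at least $cN^{-\gamma_k-(b+2)k}$. This holds even if the closure need only predict the mean activity of one prescribed neuron.*

**Corollary.** *Assume (A) and (B), and suppose $\kappa=\sqrt{2p/(r+1)}\ge b+5$. For large $N$, the least number $d_p$ of equations in a closure with error at most $N^{-p}$ satisfies*
$$
N^{\kappa-b-4}\le d_p\le N^{\kappa+1}. \tag{3}
$$

For the upper bound in (3), use Theorem 1 with $k=\lceil\kappa\rceil$ and $\epsilon=\kappa+1-k\in(0,1]$, noting that $\gamma_k\ge(r+1)k^2/2\ge p$. For the lower bound, use Theorem 2 with $k=\lfloor\kappa-b-5/2\rfloor$, noting that
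$$
\gamma_k+(b+2)k<\tfrac12(r+1)(k+b+5/2)^2\le p.
$$

## 3 Accuracy of the moment hierarchy

We embed the network in a family with adjustable noise. For $0<h\le1$, let $x(t)\in h\mathbb N^N$ start at $0$ and have generator
$$
L_hg(x)=\sum_i\frac{f_i(x)}{Nh}\,[g(x+he_i)-g(x)]+\sum_i\frac{\alpha x_i}{h}\,[g(x-he_i)-g(x)], \tag{4}
$$
where $f_i(x)=f(N(wx)_i+I_i(t))$ and $e_i$ is a unit vector. At $h=1/N$ this is the process $n/N$. Smaller values of $h$ correspond to the replicated systems of Allmeier and Gast (2022); we will need larger ones. Define
$$
a_i(t;h)=\int_0^te^{-\alpha(t-t')}\,\mathbb E_hf_i(x(t'))\,dt', \tag{5}
$$
so that $a_i(t;1/N)=a_i(t)$. The following is the usual size expansion, with constants independent of the dimension.

**Lemma 1.** *Under (A) there are bounded coefficients $a_i^{[j]}(t)$, independent of $h$, such that for every $R$*
$$
a_i(t;h)=\sum_{j<R}h^ja_i^{[j]}(t)+O(h^R). \tag{6}
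$$
*Those with $j<k$ are among the variables of a system (2) with $O(N^k)$ equations.*

*Proof.* We first solve the master equation as a formal series in $h$. We look for averages of the form
$$
\langle g\rangle_t=\big[e^{\psi_t(\partial_x)}g\big](\bar x(t)),\qquad \psi_t=\sum_{j\ge1}h^j\psi_t^{[j]},
$$
where $\psi^{[j]}$ is a polynomial without constant term, $\bar x(0)=0$ and $\psi_0=0$. The coefficients of $\psi$ are the corrections to the mean and the higher cumulants. We have $L_he^{\xi\cdot x}=\mathcal H(x,\xi)e^{\xi\cdot x}$, where
$$
\mathcal H=\sum_i\frac{f_i(x)}{N}\,\frac{e^{h\xi_i}-1}{h}+\sum_i\alpha x_i\,\frac{e^{-h\xi_i}-1}{h}.
$$
Hence the equation $\partial_t\langle g\rangle_t=\langle L_hg\rangle_t$ holds for exponentials when
$$
\xi\cdot\dot{\bar x}+\partial_t\psi(\xi)=\big[e^{\psi(\xi+\partial_x)-\psi(\xi)}\,\mathcal H(x,\xi)\big]_{x=\bar x}. \tag{7}
$$
It then holds for all smooth $g$, because at each order both sides are finite combinations of derivatives of $g$ at $\bar x$.

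Order zero of (7) is the rate equation $\dot{\bar x}_i=f_i(\bar x)/N-\alpha\bar x_i$. The $h^l$ term of $\mathcal H$ has degree at most $l+1$ in $\xi$. If $\deg\psi^{[l]}\le l+1$, the $h^l$ term of the exponent has degree at most $l$ in $\xi$. Thus order $j$ of (7) is an equation for a polynomial $\psi^{[j]}$ of degree at most $j+1$. It is affine in $\psi^{[j]}$ and otherwise involves only lower orders, so its solution exists on $[0,T]$.

The orders $j<k$ have $O(N^k)$ coefficients in total. We add the $kN$ equations $\dot a_i^{[j]}=-\alpha a_i^{[j]}+\langle f_i\rangle_t^{[j]}$, with zero initial values. Appendix A shows that the formal series for $\mathbb E_hf_i$ has bounded coefficients and remainder $O(h^R)$, which gives (6). ∎

Setting $h=1/N$ and $R=k$ gives a closure with $O(N^k)$ equations and error $O(N^{-k})$. The case $k=2$ is the analogue of the generalized activity equations, expanded to first order in $1/N$.

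## 4 Closure by nested windows

### 4.1 A record of the input

We supplement the hierarchy with variables which record the input at several resolutions. Let $v_\sigma(t)$ be a finite family of $C^r$ signals. Fix an integer $M$, and set $\delta_j=N^{j-k}T/M$ for $1\le j\le k$. The *windows of level $j$* are the consecutive intervals of length $\delta_j$ which tile $[0,T]$. Each window of level $j+1$ consists of $N$ windows of level $j$.

For each window $J$ of level $j\le k-1$ we keep the integrals
$$
\int_{\substack{t_1<\dots<t_q\\ t_\nu\in J\cap[0,t]}}\ \prod_{\nu=1}^qt_\nu^{m_\nu}v_{\sigma_\nu}(t_\nu)\,dt_\nu,\qquad q\le j,\quad 0\le m_\nu\le(r+1)^2k. \tag{8}
$$
We call these the *record* at time $t$. The time derivative of (8) is $1_J(t)\,t^{m_q}v_{\sigma_q}(t)$ times the integral with the last factor removed. The record therefore obeys a closed linear system.

Fix $t$, and suppose that two families $v$ and $v'$ have the same record at that time. We replace every window by its intersection with $[0,t]$ and discard those of zero length. A *test pair* on a window of level $j$ is a pair of complex matrix functions
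$$
B=Q+\sum_\sigma v_\sigma Y_\sigma,\qquad B'=Q+\sum_\sigma v'_\sigma Y_\sigma,
$$
where the $Y_\sigma$ are constant, $Q$ is a polynomial in time of degree at most $r$, and throughout the window
$$
\|B\|,\|B'\|\le\delta_j^{-1},\qquad \|\partial_t^rB\|,\|\partial_t^rB'\|\le\delta_j^{-r-1}. \tag{9}
$$
The norm is the largest absolute row sum, and the matrices may have any size. We write $U_B$ for the propagator of $\dot U=UB$ across the window.

**Lemma 2.** *Every test pair on a window of level $k$ satisfies $\|U_B-U_{B'}\|\le CN^{k-1-\gamma_k}$.*

*Proof.* Let $\omega_j$ be the supremum of $\|U_B-U_{B'}\|$ over test pairs at level $j$. By (9), $\omega_1\le2e$. We will show that
$$
\omega_{j+1}\le CN^{1-(r+1)(j+1)}\,\omega_j. \tag{10}
$$
This suffices, since $(r+1)\sum_{j=1}^{k-1}(j+1)=\gamma_k$.

Take a test pair at level $j+1$ and restrict it to a subwindow $J$ of level $j$. Let $P$ be the $L^2(J)$ projection of $B$ onto polynomials of degree less than $r$, with $P=0$ if $r=0$. The integrals (8) with $q=1$ show that $P$ is also the projection of $B'$. The projection has a kernel bounded by $C/|J|$. Taylor's theorem and $\delta_{j+1}=N\delta_j$ therefore give
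$$
\|P\|\le\frac{C}{N\delta_j},\qquad \|B-P\|,\ \|B'-P\|\le\frac{C}{N^{r+1}\delta_j}.
$$
For complex $z$ define
$$
B_z=zP+z^{r+1}(B-P),\qquad B'_z=zP+z^{r+1}(B'-P).
$$
Since $\partial_t^rP=0$, these form a test pair of level $j$ on $J$ whenever $|z|\le cN$. The entire function $U_{B_z}-U_{B'_z}$ is therefore bounded by $\omega_j$ on that disk.

Now consider the coefficient of $z^m$ in the time-ordered series for $U_{B_z}$, where $m<(r+1)(j+1)$. It is a sum of iterated integrals with at most $m$ factors, of which at most $j$ equal $B-P$. Expand $B-P=(Q-P)+\sum_\sigma v_\sigma Y_\sigma$, and integrate over the times of the polynomial factors. This leaves at most $j$ signals, weighted by a polynomial of degree at most $(r+1)m\le(r+1)^2k$. The coefficient is thus determined by the record, and is the same for $B'_z$.

The difference of the propagators therefore vanishes to order $(r+1)(j+1)$ at $z=0$. By the Schwarz lemma, its norm at $z=1$ is at most $\omega_j(cN)^{-(r+1)(j+1)}$. Finally, replace $B$ by $B'$ on one subwindow at a time. There are at most $N$ subwindows, and by (9) the propagators on the others contribute a factor at most $e$. This proves (10). ∎

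### 4.2 Combining the record with the hierarchy

We now prove Theorem 1, and may assume $\epsilon\le1$. The generator of the actual network has norm of order $N$, which is too large to use in Lemma 2 without loss. We instead apply the lemma to noisier members of the family (4), and extrapolate in $h$.

Set $\eta=N^{-\epsilon/(k+2)}$. Choose a fixed integer $R\ge\gamma_k+k+1$ with $\eta^R\le N^{-\gamma_k}$, and let $h\in\{\eta,2\eta,\dots,R\eta\}$. We modify the process in two ways.

First, we suppress activations which would give $|x|_1>1+2eT\|f\|_\infty$. The number of activations up to time $T$ is dominated by a Poisson variable of mean $T\|f\|_\infty/h$. The modification therefore changes (5) by $O(2^{-1/h})$. The state space is now finite, and the argument of $f$ stays in a fixed compact interval.

Second, we replace $f$ by a polynomial $\tilde f$ with $0\le\tilde f-f\le N^{-\gamma_k-1}$ on that interval. The Chebyshev series of $f$ converges geometrically on a complex neighborhood of the interval. We can thus take $\tilde f$ of degree $D=O(\log N)$, with its first $r$ derivatives uniformly bounded. The total jump rate changes by at most $N^{-\gamma_k-1}/h$, so by coupling (5) changes by $O(N^{-\gamma_k})$.

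Our signals are the $ND$ functions $I_j(t)^l$ with $1\le l\le D$. The state $Z$ consists of their record and the $O(N^k)$ variables of Lemma 1. Let $\tilde L_h$ be the modified generator, regard $\tilde f_i$ as a column vector indexed by configurations, and put
$$
B(t)=\begin{pmatrix}\tilde L_h&\tilde f_i\\0&-\alpha\end{pmatrix}. \tag{11}
$$
The modified value of (5) is the entry of the propagator from $0$ to $t$ in the row $x=0$ and the last column. The propagator over any subinterval has norm at most $1+T\|\tilde f\|_\infty$, because its upper left block is a stochastic matrix.

The matrix $B$ is affine in the signals, and $\|B\|,\|\partial_t^rB\|\le C_1/\eta$ for some $C_1\ge1$. Take $M=\lceil C_1T/\eta\rceil$. If two admissible inputs $I,I'$ give the same $Z(t)$, their matrices then form a test pair on every window of level $k$. Summing Lemma 2 over these windows gives
$$
|a_i(t;h)-a_i'(t;h)|\le C\eta^{-1}N^{k-1-\gamma_k},\qquad h=\eta,\dots,R\eta.
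$$
We insert (6) and interpolate at these $R$ points, obtaining
$$
|a_i^{[j]}(t)-a_i'^{[j]}(t)|\le C\eta^{-j-1}N^{k-1-\gamma_k},\qquad j<R.
$$
For $j<k$ the difference is zero, because those coefficients are part of $Z$. Using (6) again, now at $h=1/N$, we find
$$
|a_i(t)-a_i'(t)|\le C\eta^{-1}N^{k-1-\gamma_k}\sum_{j=k}^{R-1}(N\eta)^{-j}+O(N^{-R})\le C\eta^{-k-1}N^{-\gamma_k-1}. \tag{12}
$$

For each attainable pair $(Z,t)$, choose one admissible input which produces it, and let $H(Z,t)$ be the mean activity under that input. By (12) the error is at most $N^{-\gamma_k-1+\epsilon}$ for large $N$. Level $j$ of the record has $MN^{k-j}$ windows with $O((ND)^j)$ variables each. The total number of equations is $O(\eta^{-1}N^k\log^{k-1}N)$, which is at most $N^{k+\epsilon}$ for large $N$. This proves Theorem 1.

## 5 A limit on all closures

We will write about $N^k$ independent numbers into the $k$-point correlations, and then recover each from the mean activity of a prescribed neuron $o$. A closure with too few variables must confuse two of the written patterns.

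### 5.1 Responses to weak inputs

Fix $I_*\in(I_-,I_+)$. A *protocol* is a list of $q\le2k+1$ pairs of smooth profiles $\phi_\nu,\chi_\nu:\mathbb R\to\mathbb R^N$ supported in $(0,1)$. We impose two conditions:

- Their components have $C^r$ norms bounded by a fixed constant depending only on $k$ and $r$.
- Wherever $\phi_{\nu i}(u)\ne0$, we have $\chi_{\nu i}(u)=1$ and $\phi_{\nu' i}(u)=\chi_{\nu' i}(u)=0$ for all $\nu'\ne\nu$.

A protocol defines the inputs
$$
I_i(t)=I_*+\sum_\nu\big[\lambda_\nu\phi_{\nu i}(t/\tau)+\mu_\nu\chi_{\nu i}(t/\tau)\big]. \tag{13}
$$
Thus $\phi_\nu$ is a train of pulses, and $\chi_\nu$ shifts the baseline on which they ride.

Let $\Delta_ig(n)=g(n+e_i)-g(n)$. For functions $g_1,\dots,g_q$ of one variable, define the response
$$
\mathcal R(g_1,\dots,g_q)=\int_{[0,1]^q}\Big[\mathcal T\prod_{\nu=1}^q\sum_i\phi_{\nu i}(u_\nu)\,g_\nu(s_i)\Delta_i\Big]n_o\,\Big|_{n=0}\,du, \tag{14}
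$$
where $\mathcal T$ places operators with earlier times on the left. Appendix B shows that a bounded number of experiments determines the responses to powers of $s$.

**Lemma 3.** *Fix an integer $p\ge1$. For large $N$ there is a set $\mathcal G$ of values of $(\tau,\lambda,\mu)$, of bounded cardinality and independent of the protocol, on which $\tau\le T$ and all inputs (13) are admissible. Suppose two protocols of length $q$ give values of $a_o(\tau)$ which differ by at most $\mathcal E$ throughout $\mathcal G$. Then for all $0\le m_\nu\le k$, their responses $\mathcal R(s^{m_1},\dots,s^{m_q})$ differ by at most $CN(\mathcal E+N^{-p})$.*

### 5.2 Writing into the correlations

At least half the neurons have outgoing weights of the same sign. Among them choose disjoint groups $V_1,\dots,V_k$ of size $K=\lfloor N/(2k)\rfloor$. An *address* is a tuple $A=(i_1,\dots,i_k)\in V_1\times\dots\times V_k$, and we write $n_A=n_{i_1}\cdots n_{i_k}$. A *pattern* $\theta$ assigns a number $\theta_A\in[-1,1]$ to each address.

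Fix a smooth bump $\rho$ of integral one supported in $(0,1)$. A pulse of length $\ell$ is a translate of $\ell^r\rho(u/\ell)$. For $\ell\le1$ it has bounded $C^r$ norm, and its area is $\ell^{r+1}$. Pulses to $V_\nu$ will have length $\ell_\nu=K^{-\nu}/(8k)$ for $\nu<k$, and $\ell_k=\ell_{k-1}$.

We define a program for each partial address $(i_1,\dots,i_\nu)$ recursively:

- If $\nu<k-1$, take each $i\in V_{\nu+1}$ in turn. Give it a positive pulse, run the program for $(i_1,\dots,i_\nu,i)$, and give it a negative pulse.
- If $\nu=k-1$, pulse all $i\in V_k$ simultaneously, with amplitudes $\theta_{(i_1,\dots,i_{k-1},i)}$.

The program for the empty address takes time $\sum_{\nu<k}2K^\nu\ell_\nu+K^{k-1}\ell_k\le1/4$, and we run it inside $[1/8,3/8]$. Let $\phi_\nu$ collect the pulses given to $V_\nu$. Let $\chi_\nu$ vanish outside $V_\nu$, and on $V_\nu$ let it be a plateau supported in $(0,1/2)$ and equal to one on $[1/8,3/8]$. These are the first $k$ pairs of our protocols.

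In (14) choose $g_1=\dots=g_{k-1}=s$ and $g_k=1$. The integral of these first $k$ factors is an operator $\mathcal W_\theta$ which is linear in $\theta$.

**Lemma 4.** *For every address, $|(\mathcal W_\theta n_A)(0)|\ge c\,|\theta_A|\,N^{-\gamma_k-k+1}$.*

*Proof.* Put $X_i=s_i\Delta_i$ and $\beta_\nu=\ell_\nu^{r+1}$. Then $\mathcal W_\theta$ is the coefficient of $\lambda_1\cdots\lambda_k$ in a product of formal exponentials, one for each step of the program. A pulse to $i\in V_\nu$, with $\nu<k$, contributes $e^{\pm\lambda_\nu\beta_\nu X_i}$. A simultaneous pulse contributes $\exp(\lambda_k\beta_k\sum_{i_k}\theta_A\Delta_{i_k})$.

When $\lambda_k=0$, every completed subprogram gives the identity. The coefficient of $\lambda_k$ is therefore $\beta_k\sum_A\theta_A\,\Gamma_A\Delta_{i_k}\Gamma_A^{-1}$, where
$$
\Gamma_A=e^{\lambda_1\beta_1X_{i_1}}\cdots e^{\lambda_{k-1}\beta_{k-1}X_{i_{k-1}}}.
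$$
It follows that
$$
\mathcal W_\theta=\beta_1\cdots\beta_k\sum_A\theta_A\,[X_{i_1},[X_{i_2},\dots[X_{i_{k-1}},\Delta_{i_k}]\dots]], \tag{15}
$$
and the choice of lengths gives $\beta_1\cdots\beta_k\ge cN^{-\gamma_k}$.

The $\Delta_i$ commute, and $[\Delta_i,s_j]=w_{ji}(1+\Delta_i)$. Hence for any polynomial $P$,
$$
[X_j,P(\Delta)]=-\Delta_j\sum_iw_{ji}(1+\Delta_i)(\partial_iP)(\Delta).
$$
The nested commutator in (15) is thus a polynomial in the $\Delta_i$ of degree at most $k$. Its part of degree $k$ is
$$
(-1)^{k-1}\prod_{\nu<k}\Big(\sum_{\nu'>\nu}w_{i_\nu i_{\nu'}}\Big)\,\Delta_{i_1}\cdots\Delta_{i_k}.
$$
A monomial in the $\Delta_i$, applied to $n_A$ and evaluated at $0$, gives one if it is $\Delta_{i_1}\cdots\Delta_{i_k}$ and zero otherwise. Only the address $A$ therefore contributes. The weights in each sum have the same sign, so the product has modulus at least $(w_-/N)^{k-1}$. ∎

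### 5.3 Reading from one neuron

A *reading* is a function of the form
$$
s_{j_1}^{m_1}\Delta_{j_1}\cdots s_{j_l}^{m_l}\Delta_{j_l}\,n_o,\qquad l\le k+1,\quad m_\nu\le k. \tag{16}
$$
To realize it, divide $(1/2,1)$ into $k+1$ equal intervals. In the $\nu$th interval, give neuron $j_\nu$ a bump $\phi_{k+\nu}$ of unit area riding on a plateau $\chi_{k+\nu}$. Appending these pairs to the first $k$ gives a protocol. If $g$ is the reading (16), then $(\mathcal W_\theta g)(0)$ is one of the responses in Lemma 3.

**Lemma 5.** *Every $n_A$ is a linear combination of readings whose coefficients have absolute sum $O(N^{(b+1)k})$.*

*Proof.* Say that the monomial $s_o^ms_{j_1}\cdots s_{j_q}$, with all $j_\nu\ne o$, has type $(q,m)$. We claim that for $m+q\le k$ it is a combination of readings of length at most $q+1$, with coefficient sum $O(N^q)$. We use induction on $q$, and for fixed $q$ on $m$.

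For $q=0$ we have $s_o^m=s_o^m\Delta_on_o$. For $q\ge1$, put $j=j_q$ and $S=s_{j_1}\cdots s_{j_{q-1}}$. Then
$$
s_j\Delta_j(s_o^{m+1}S)=\big[(s_o+w_{oj})^{m+1}-s_o^{m+1}\big]Ss_j+(s_o+w_{oj})^{m+1}s_j\,\Delta_jS.
$$
By induction the left side has coefficient sum $O(N^{q-1})$. The first term on the right is $(m+1)w_{oj}$ times the desired monomial, plus monomials of types $(q,m')$ with $m'<m$ and coefficients $O(N^{-2})$. The second consists of types $(q',m')$ with $q'<q$ and $m'\le m+1$, with coefficients $O(N^{-1})$. We solve for the desired monomial and use $|w_{oj}|\ge w_-/N$, which proves the claim.

Finally, substituting $n=w^{-1}s$ writes $n_A$ as a combination of monomials of degree $k$ in $s$, with coefficient sum $O(N^{bk})$. ∎

### 5.4 Patterns that a closure cannot distinguish

We now prove Theorem 2. Fix an integer $p>\gamma_k+(b+2)k$ and take $\mathcal G$ from Lemma 3. Consider a closure with $d<K^k/|\mathcal G|$ equations and error $\mathcal E$ at neuron $o$.

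For each pattern $\theta$, list the states $Z(\tau/2)$ at all points of $\mathcal G$. These depend only on the writing part of the protocol. We obtain a continuous map from the boundary of the cube $[-1,1]^{K^k}$ to a Euclidean space of dimension less than $K^k$. By the Borsuk–Ulam theorem, there is a pattern with $\max_A|\theta_A|=1$ for which $\theta$ and $-\theta$ give the same list.

Append the same reading $g$ to both patterns. The states agree at time $\tau/2$ and the inputs agree afterwards, so the closure makes the same prediction at time $\tau$. The true values of $a_o(\tau)$ therefore differ by at most $2\mathcal E$ throughout $\mathcal G$. Since $\mathcal W_{-\theta}=-\mathcal W_\theta$, Lemma 3 gives
$$
|(\mathcal W_\theta g)(0)|\le CN(\mathcal E+N^{-p})
$$
for every reading. Choose $A$ with $|\theta_A|=1$. Lemmas 4 and 5 give
$$
cN^{-\gamma_k-k+1}\le|(\mathcal W_\theta n_A)(0)|\le CN^{(b+1)k+1}(\mathcal E+N^{-p}).
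$$
By the choice of $p$, this forces $\mathcal E\ge c'N^{-\gamma_k-(b+2)k}$ for large $N$. This proves Theorem 2.

## 6 All-to-all and random networks

The example of Buice et al. (2010) has constant weights and a hyperbolic tangent gain. Remove its self-connections, so that $w_{ij}=w_0(1-\delta_{ij})/N$ with $w_0>0$, and take $f=\tanh$ and $I_-\ge0$. Then
$$
(w^{-1})_{ij}=\frac N{w_0}\Big(\frac1{N-1}-\delta_{ij}\Big),
$$
so (A) and (B) hold with $b=1$.

In this network the hierarchy of section 3 has error exactly of order $N^{-k}$. Indeed, for a constant uniform input $I$, the coefficient $a_i^{[k]}$ and its first derivative vanish at $t=0$, while
$$
\ddot a_i^{[k]}(0)=\frac{N-1}{N}\,\frac{w_0^{k+1}f(I)f^{(k+1)}(I)}{(k+1)!}.
$$
This is nonzero for suitable $I$, and the third derivative is bounded uniformly in $N$ by Appendix A. Hence $a_i^{[k]}$ is bounded away from zero at a small fixed time. Theorem 1 is therefore a strict improvement in order at every level $k\ge2$.

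Some condition like invertibility is necessary in Theorem 2. If the self-connections are restored, the total count $\sum_jn_j$ is itself a Markov process. For a given integer $p$, make the modifications of section 4.2 at $h=1/N$, with $\tilde f$ accurate to $N^{-p-2}$. The matrix (11) for the total count then has norm $O(N)$, and involves only the $O(\log N)$ signals $\sum_jI_j^l$ and $I_i^l$. Keep their iterated integrals, together with those involving the constant signal, to depth $p+2$ on $N^2$ equal windows. These determine each window's propagator to $O(N^{-p-3})$, and hence $a_i$ to $O(N^{-p-1})$. Doing this for all $i$ takes $N^{3+o(1)}$ equations, whatever the value of $p$. Thus deleting the diagonal of $w$ changes a bounded exponent into one which grows like $\sqrt p$.

The square root law also holds for typical heterogeneous weights. Let $w_{ij}=\pm y_{ij}/N$, with signs fixed by $j$ and independent $y_{ij}$ uniform on $[1,2]$, and let $f$ be logistic. A unit normal to any $N-1$ columns of $Nw$ has a coordinate of size at least $N^{-1/2}$. The remaining column thus lies within $N^{-2}$ of their span with probability $O(N^{-3/2})$. By a union bound, all rows of $(Nw)^{-1}$ have Euclidean norm at most $N^2$ with probability $1-O(N^{-1/2})$. On this event (B) holds with $b=4$.

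## 7 Discussion

We have determined, to leading order in the exponent, how far the generalized activity equations can be improved for networks satisfying (A) and (B). Error $N^{-p}$ requires $N^{\sqrt{2p/(r+1)}+O(1)}$ equations, where the hierarchy uses about $N^p$. The saving is possible because bounded inputs cannot move all the high cumulants independently by much. They can move them a little, however, and so no fixed power of $N$ suffices for every order of accuracy.

Several questions remain. Our two exponents differ by a term linear in $k$, which matters at low orders. For the all-to-all network without self-connections and $r=0$, we know that $N^{2+\epsilon}$ equations reach error $N^{-3+\epsilon}$, but only that $cN^2$ equations cannot go below $cN^{-8}$.

The differential equations of Theorem 1 are explicit, but their readout is defined by choosing an input consistent with the state. We make no claim about its cost or conditioning, and the hierarchy may well remain the better numerical method. Our constants also depend on $T$. It would be interesting to know whether stability of the rate equations gives the same law uniformly in time, and what replaces it in sparse networks, where the number of neurons and the number of inputs to each are separate parameters.

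## Appendix A. Estimates uniform in the number of neurons

Call a family of smooth functions on $\mathbb R^N$ *tame* if, for each $q\ge0$, all its partial derivatives of order $q$ are bounded by $C_q(1+|x|_1)^{C_q}$. The constant must be independent of $N$ and of every other parameter of the family.

By (A), the functions $f_i$ are tame. Products and partial derivatives of tame functions are tame. If the $g_i$ are tame, so are $N^{-1}\sum_ig_i$ and $\sum_ix_ig_i$. The formal expansion of (4) is $L_h=\sum_jh^jL^{[j]}$, with
$$
L^{[j]}=\frac1{(j+1)!}\sum_i\Big(\frac{f_i}{N}+(-1)^{j+1}\alpha x_i\Big)\partial_i^{j+1}.
$$
Taylor's formula with integral remainder now shows that $L_h$, $L^{[j]}$ and $h^{-R}(L_h-\sum_{j<R}h^jL^{[j]})$ preserve tameness.

The quantity $|x(t)|_1/h$ is dominated by a Poisson variable of mean $T\|f\|_\infty/h$. Hence $\mathbb E_h|g(x(t))|=O(1)$ for tame $g$, and Dynkin's formula applies to such functions.

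Let $\Phi_{t',t}$ be the flow of the rate equation. Every partial derivative of its vector field has bounded $\ell^1$ norm. By Gronwall's inequality and induction on the order, the same holds for $\Phi_{t',t}$, and $|\Phi_{t',t}(x)|_1\le C(1+|x|_1)$. Thus $g_{t'}=g\circ\Phi_{t',t}$ is tame whenever $g$ is. Since $\partial_{t'}g_{t'}=-L^{[0]}g_{t'}$, Dynkin's formula gives
$$
\mathbb E_hg(x(t))=g(\bar x(t))+\int_0^t\mathbb E_h\big[(L_h-L^{[0]})g_{t'}\big](x(t'))\,dt'. \tag{17}
$$
The formal averages of section 3 satisfy the same identity. Their coefficients therefore obey
$$
\langle g\rangle_t^{[0]}=g(\bar x(t)),\qquad \langle g\rangle_t^{[j]}=\sum_{l=1}^j\int_0^t\big\langle L^{[l]}g_{t'}\big\rangle_{t'}^{[j-l]}\,dt',
$$
and are bounded on tame families by induction on $j$.

We claim that $\mathbb E_hg(x(t))=\sum_{j<R}h^j\langle g\rangle_t^{[j]}+O(h^R)$ for all tame families. In (17), write $(L_h-L^{[0]})g_{t'}$ as $\sum_{1\le l<R}h^lL^{[l]}g_{t'}$ plus $h^R$ times a tame function. For $R=1$ this proves the claim. For larger $R$, apply the claim at order $R-l$ to the $l$th term, and use the recursion above.

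## Appendix B. Extraction of the responses

Here we prove Lemma 3. Put $p'=p+2k+1$. The Taylor polynomials of degree less than $p'$ of the functions $f^{(l)}(I_*+s)$, $l\ge1$, span all polynomials of degree less than $p'$. Otherwise a nontrivial combination $\sum_{m<p'}c_mf^{(m+1)}$ would vanish to infinite order at $I_*$. By analyticity it would vanish identically, contrary to (B). There are therefore an integer $l_*$ and constants $c_{ml}$ such that
$$
s^m=\sum_{l=1}^{l_*}c_{ml}\,f^{(l)}(I_*+s)+O(|s|^{p'}),\qquad 0\le m\le k. \tag{18}
$$

The integrand of (14) has $O(N^q)$ terms. They involve only configurations with $|n|_1\le q$, on which $s_i=O(1/N)$. Substituting (18) therefore changes a response by $O(N^{q-p'})=O(N^{-p})$. By multilinearity, it suffices to prove the lemma for $g_\nu(s)=f^{(l_\nu)}(I_*+s)$ with $1\le l_\nu\le l_*$.

Set
$$
D_*=(2k+1)\big(1+(r+1)l_*\big),\qquad \eta=N^{-1/D_*},\qquad R=(p+1)D_*.
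$$
Let $\mathcal G$ be the grid on which $\tau/\eta$, $\lambda_\nu/\eta^{r+1}$ and $\mu_\nu/\eta^{r+1}$ each range over $\{1,\dots,R^2\}$. On this grid $I-I_*$ and its first $r$ derivatives are $O(\eta)$. For large $N$ the inputs are thus admissible and $\tau\le T$.

Write $L(u)$ for the generator of (1) at time $\tau u$. The function $n_o/N=x_o$ is tame. Applying Dynkin's formula $R$ times and using Appendix A gives
$$
a_o(\tau)=\sum_{m<R}\tau^m\int_{0<u_1<\dots<u_m<1}\big(L(u_1)\cdots L(u_m)n_o\big)(0)\,du+O(N\eta^R).
$$
In each $L(u)$, replace $f(s_i+I_i)$ by its Taylor polynomial of degree $R-1$ in $I_i-I_*$. This changes $L(u)$ by $\eta^R$ times an operator which preserves tameness. Consequently, on $\mathcal G$, the value $a_o(\tau)$ agrees to $O(N\eta^R)=O(N^{-p})$ with a polynomial in $(\tau,\lambda,\mu)$ of degree less than $R^2$ in each variable.

Consider its coefficient of $\tau^q\prod_\nu\lambda_\nu\mu_\nu^{l_\nu-1}$, which comes from the term with $q$ generators. By the definition of a protocol, a summand of $L(u)$ which contains $\lambda_\nu$ is a Taylor polynomial of
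$$
f\big(s_i+I_*+\mu_\nu+\lambda_\nu\phi_{\nu i}(u)\big)\Delta_i,
$$
and contains no parameter with another index. Each of the $q$ generators must therefore supply exactly one $\lambda_\nu$, together with all the powers of $\mu_\nu$. The coefficient is exactly $\mathcal R(g_1,\dots,g_q)/\prod_\nu(l_\nu-1)!$.

For two protocols as in the lemma, the polynomials differ by $O(\mathcal E+N^{-p})$ on $\mathcal G$. After rescaling each variable, $\mathcal G$ is a fixed grid. Lagrange interpolation then bounds the difference of these coefficients by
$$
C\eta^{-q-(r+1)\sum_\nu l_\nu}(\mathcal E+N^{-p})\le CN(\mathcal E+N^{-p}).
$$
This proves Lemma 3.
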